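# REDRAW, REUSE, OR REVEAL THE PARTITION: LABEL LEAKAGE IN BAYESIAN IN-CONTEXT LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tabular foundation model can be fine-tuned on the cross-fitted loss of its own training table, with each update checked on an alternate partition of the same rows. Such a check adds no data, so it cannot rule out memorization. It might still expose a learner that uses its context to infer which labels were hidden. We determine when it does so for Bayesian learners whose prior may be revised arbitrarily, on a table with $N$ rows and $K$ folds. A fresh partition shows a leak of fixed size with probability $O(1/N)$, for every model, table and prior, and this order is attained. If the partition is reused through accept/reject decisions, the protection lasts for $\log_2N+O(1)$ rounds. If the partitions are known to the optimizer, exactly $K^{N/K-1}$ of them are needed to exclude leakage, and subexponentially many remove a vanishing fraction of it. Leakage also occurs in Bayesian logistic regression on Gaussian inputs with random labels.

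## 1 INTRODUCTION

Tabular foundation models (TFMs) of the prior-data fitted type are trained to approximate a posterior predictive distribution (Müller et al., 2021). DrTab (Anonymous, 2026) adapts such a model to one table by minimizing a cross-fitted loss. It keeps an update only if the loss also falls on a fixed alternate partition of that table.

The cross-fitted loss can fall spuriously in two ways. The weights can store a predictor that fits the table. They can also store a rule that reads the context, notices what is absent, and predicts that. For unrestricted learners, the second mechanism works on every partition (Austin et al., 2024). A Bayesian learner seems protected, because it expects more of what it has seen. Indeed, no prior has a smaller leave-one-out loss than the maximum likelihood fit has in sample (Watanabe, 2015).

This protection fails once a fold has two rows. Take the labels $(1,2,3,3)$, split into the first and last pair. Give equal prior mass to the label distributions $(\frac14,\frac14,\frac12)$ and $(0,\frac34,\frac14)$. The held-out labels receive probabilities $\frac15,\frac7{20},\frac12,\frac12$. Their product $7/400$ exceeds the maximum likelihood $1/64$. We therefore ask: *If revision keeps the learner Bayesian, when do alternate partitions stop it from reading the hidden labels off its context?*

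The answer depends on what the optimizer knows about the partition. If we **redraw** it after the update, a leak appears with probability $\Theta(1/N)$ in the worst case. If we **reuse** it, about $\log_2N$ accept/reject decisions suffice to defeat it, and substantially fewer do not. If we **reveal** the partitions, the number required is exactly $K^{N/K-1}$. This equals one for leave-one-out and $2^{49}$ for two folds on a hundred rows. None of the guarantees assumes stability, smoothness or independent rows.

## 2 Preliminaries

**Bayesian in-context learners.** Fix a table $(x_i,y_i)_{i\in[N]}$, where $N=Kn$ with $K,n\ge2$, and put $m=N-n$. A model is a family $p_\theta(y\mid x)$ whose row likelihoods $\theta_i=p_\theta(y_i\mid x_i)$ are positive and uniformly bounded. A prior $\Pi$ and a context $C\subseteq[N]$ give the posterior $\Pi_C(d\theta)\propto\prod_{j\in C}\theta_j\,\Pi(d\theta)$, with expectation $\mathbb E_C$. The prediction for row $i$ is $p(i\mid C)=\mathbb E_C\theta_i$. For $i\in C$, this is the prediction for a fresh copy of the row. A *revision* is any change of prior, and it may depend on the whole table.

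**Cross-fitted loss.** A *fold* is an $n$-subset of $[N]$. A *design* is a distribution $W$ on folds that hides each row with probability $1/K$. Its loss is

$$J_W(\Pi)=-\mathbb E_{P\sim W}\Big[\frac1n\sum_{i\in P}\log p(i\mid P^c)\Big].$$

Queries are scored separately, as in DrTab. A partition $\pi$ into $K$ folds is a design, and so is any average of partitions.

**Leakage.** The best in-sample loss of a learner that ignores its context is

$$J_0=\inf_{\Pi'}\Big[-\frac1N\sum_{i=1}^N\log\mathbb E_{\Pi'}\theta_i\Big].$$

This baseline allows all the memorization that mixtures of the model can achieve. Define

$$\mathrm{Leak}_W(\Pi)=J_0-J_W(\Pi),\qquad \Lambda(W)=\sup\,\mathrm{Leak}_W(\Pi),$$

with the supremum over models, tables and priors. The deployed predictor $p(\cdot\mid[N])$ is itself a mixture. A positive leak therefore means that the held-out score beats even that predictor's score on its own training rows.

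Every design satisfies $0\le\Lambda(W)\le\log K$ (Appendix A.4). We call $W$ *leak-free* if $\Lambda(W)=0$.

**The identity table.** Several lower bounds use a constant input, labels $y_i=i$, and the model of all positive distributions on $N+1$ labels. Here $J_0=\log N$. A non-Bayesian rule that guesses uniformly among the $n$ hidden labels leaks $\log K$ on every partition, so the guarantees below need the Bayesian restriction.

## 3 Redraw, Reuse, or Reveal the Partition

### 3.1 Redraw: A Fresh Partition

Suppose the alternate partition is drawn independently of the revised prior. Write

$$c_{K,\gamma}=\frac{208K^2\log(eK/\gamma)}{\gamma^3},\qquad \lambda=\frac{\log K}{K}-\frac{\log N}{N}.$$

**Theorem 1 (Leakage on a fresh partition).** *Let $\pi$ be a uniformly random partition.*

*(a) For every model, table and prior, $\mathbb E\,\mathrm{Leak}_\pi\le0$. For $0<\gamma\le1$,*
$$\Pr(\mathrm{Leak}_\pi\ge2\gamma)\le c_{K,\gamma}/N.$$

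*(b) On the identity table, some prior has $\Pr(\mathrm{Leak}_\pi>\lambda)\ge1/N$.*

Ordinary concentration does not apply here, because exchanging two rows can change the posterior completely. Part (b) shows that an exponential tail is false. To prove (a), we return one query to the context, where it is exchangeable with the other context rows. We then show that, on average, only boundedly many rows could owe their prediction to a leak (Appendix A.2).

### 3.2 Reuse: Accept/Reject Rounds

DrTab uses the same alternate partition in every round. To model this, draw $\pi$ once and keep it hidden. A proposer submits priors $\Pi_1,\Pi_2,\ldots$ and learns only whether each is accepted. It may use the table and any randomness independent of $\pi$, including a source partition.

**Theorem 2 (Lifetime of an alternate partition).**

*(a) For every acceptance rule and proposer, and $0<\gamma\le1$,*
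$$\Pr\Big(\max_{s\le t}\mathrm{Leak}_\pi(\Pi_s)\ge2\gamma\Big)\le2^t\,c_{K,\gamma}/N.$$

*(b) Suppose a candidate is accepted exactly when it lowers $J_\pi$ relative to the retained prior. On the identity table, there are an initial prior and a proposer such that, for every $\pi$, candidate $\lceil\log_2N\rceil+1$ is accepted and leaks more than $\lambda$.*

For fixed $K$, a fixed leak size below $(\log K)/K$, and a fixed confidence level, the partition thus lasts $\log_2N+O(1)$ rounds. By comparison, $n$ independent holdout rows with a bounded loss withstand order $n$ bits of feedback at fixed accuracy (Dwork et al., 2015). The proposer in (b) never learns the partition. It needs only a checksum of one fold (Appendix A.3).

### 3.3 Reveal: Partitions Known to the Optimizer

Now let the optimizer see the design, as it does when the partitions define the training objective.

**Theorem 3 (Exact size of a leak-free design).** *Every leak-free design is supported on at least $K^n$ folds. A design with fewer folds leaks on some three-class table under a prior with two atoms. Conversely, some average of $K^{n-1}$ partitions is leak-free. Hence the least number of partitions that excludes leakage is $K^{N/K-1}$.*

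The optimal design splits the rows into $n$ groups of size $K$ and hides one row from each group, in all possible ways. Under a leak-free design and a model closed under mixing, context-free predictors are already optimal for the training objective.

The next result measures what fewer partitions achieve. Let $\Lambda^\star(R)$ be the infimum of $\Lambda(W)$ over averages of at most $R$ partitions.

**Theorem 4 (Leakage with $R$ partitions).** *There is an absolute constant $C_0$ such that, whenever $h=\log(KRN)/n\le1$,*
$$\Lambda^\star(R)\ge\log K-C_0\,h\log^2(eK/h).$$
*For any given $R$ partitions, one prior leaks this much on all of them simultaneously. For $R\le K^{n-1}$,*
$$\Lambda^\star(R)\le\Big(1-\frac{\lfloor\log_KR\rfloor}{n}\Big)\log K.$$
*In particular, for fixed $K$, $\Lambda^\star(R)\to\log K$ if and only if $\log R=o(N)$.*

## 4 Consequences for Task-Time Adaptation

We consider two further questions. **(RQ1)** Does leakage require a specially built table? **(RQ2)** Can a different score avoid it?

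### 4.1 RQ1: Does Leakage Occur in a Standard Model?

**Proposition 1 (Logistic regression on noise).** *For every $\eta>0$ there are integers $K,\rho$ and a constant $c>0$ with the following property. Draw independent rows with $x_i\sim\mathcal N(0,I_{\rho n})$ and independent uniform signs $y_i$. Use the logistic model $p_\beta(y\mid x)=\sigma(y\beta^\top x)$, and draw $R\le e^{cn}$ independent uniform partitions. With probability tending to one as $n\to\infty$, we have $J_0\ge\log2-\eta$, while some prior has $J_\pi\le\eta$ on all $R$ partitions.*

Here no mixture of logistic models fits the training labels much better than a coin. Nevertheless, exact Bayesian inference under the revised prior predicts the held-out labels almost perfectly.

### 4.2 RQ2: Does Joint Scoring Prevent It?

Joint scoring does, by the classical harmonic-mean identity (Gelfand & Dey, 1994). Write $\theta^P=\prod_{i\in P}\theta_i$. Jensen's inequality gives

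$$\log\mathbb E_{P^c}\theta^P=-\log\mathbb E_{[N]}[1/\theta^P]\le\mathbb E_{[N]}\log\theta^P.$$

Summing over one partition shows that the joint held-out loss per row is at least $J_0$. The exponential requirement in Theorem 3 is therefore the price of scoring a fold's queries separately. Revealing each query's label before predicting the next removes it.

## 5 Conclusion

For Bayesian learners, an alternate partition controls label leakage with failure probability of exact order $1/N$. The control lasts $\log_2N+O(1)$ rounds, and a guarantee against all revisions takes $K^{N/K-1}$ partitions. These results favor redrawing the alternate partition in each round or scoring folds jointly.

The results have limits. Absence of leakage does not imply generalization. Fine-tuned networks need not remain Bayesian, and we do not show that gradient updates find the priors constructed here. Our constants are not optimized, and logarithmic factors separate the bounds in Theorem 4.

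## A Proofs

### A.1 Normalization

The closure of the set of vectors $(\mathbb E_{\Pi'}\theta_i)_{i\in[N]}$ is compact and convex. Let $q$ maximize $\sum_i\log q_i$ on it, so that $J_0=-\frac1N\sum_i\log q_i$. Put $\ell_i=\theta_i/q_i$. Differentiating along the segment from $q$ to $(\theta_i)_i$ gives the usual optimality condition for mixtures (Lindsay, 1983):

$$\sum_{i=1}^N\ell_i\le N\qquad\text{for every }\theta.\tag{1}$$

Replacing $\theta_i$ by $\ell_i$ does not change any posterior. Since a design hides all rows equally often,

$$\mathrm{Leak}_W=\mathbb E_{P\sim W}X(P),\qquad X(P)=\frac1n\sum_{i\in P}\log\mathbb E_{P^c}\ell_i.\tag{2}$$

We write $\ell^I$ for the product of the $\ell_i$ over $I$, and $\bar\ell_I$ for their mean.

Some constructions below use finitely many categorical atoms with zero entries. In each, all context likelihoods and row predictions are positive, and the conclusion consists of finitely many strict inequalities. Mixing every atom with a sufficiently small amount of the uniform distribution restores positivity and preserves the conclusion.

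### A.2 The tail bound in Theorem 1(a)

**Lemma 1.** *Draw a uniform context $C$ of a fixed size and $\theta\sim\Pi_C$. Given $C$, independently draw a uniform $r$-subset $I$ of $C^c$, where $1\le r\le N-|C|$. Then*
$$\mathbb E\big[\ell^I/(\bar\ell_{C\cup I})^r\big]\le1.$$

*Proof.* Condition on $G=C\cup I$, so that $I$ is a uniform $r$-subset of $G$. Let $Z=\sum_{I\subseteq G,\,|I|=r}\ell^I$. Bayes' rule gives $\mathbb E_{G\setminus I}f=\mathbb E_G[f/\ell^I]/\mathbb E_G[1/\ell^I]$, with a finite denominator. By Cauchy–Schwarz,

$$\mathbb E_{G\setminus I}[\ell^I/Z]=\frac{\mathbb E_G[1/Z]}{\mathbb E_G[1/\ell^I]}\le\frac{\mathbb E_G[\ell^I/Z^2]}{\mathbb E_G[1/Z]}.$$

The right side sums to one over $I$. Maclaurin's inequality $Z\le\binom{|G|}{r}(\bar\ell_G)^r$ finishes the proof. □

**Hidden mass at one scale.** Let $S$ be a uniform $(n-1)$-set and let $\theta\sim\Pi_{S^c}$. For an integer $r\ge1$, put $L_r=\gamma n/(4r)$ and

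$$E_r=\Big\{\sum_{j\in S}\ell_j\mathbf 1\{\ell_j\le L_r\}>(1+\gamma)n-L_r\Big\}.$$

We claim that

$$\Pr(E_r)\le e^{-\gamma r/3}.\tag{3}$$

For $r\ge n$ the event is empty, because $nL_r<n$. For $r<n$, fix $(S,\theta)\in E_r$. Call an $r$-set $I\subseteq S$ *light* if $\ell_j\le L_r$ for all $j\in I$. Summing over ordered tuples of distinct rows, one coordinate at a time, gives

$$\mathbb E_I\big[\ell^I\mathbf 1\{I\text{ light}\}\big]\ge n^{-r}\prod_{k=1}^r\big((1+\gamma)n-kL_r\big)\ge(1+3\gamma/4)^r.$$

By (1), $\sum_{j\notin S}\ell_j\le m$. Every light $I$ therefore has $\bar\ell_{S^c\cup I}\le(m+rL_r)/m\le1+\gamma/4$. Lemma 1 now gives (3), since

$$\frac{1+3\gamma/4}{1+\gamma/4}\ge1+\frac{2\gamma}5\ge e^{\gamma/3}\qquad(0<\gamma\le1).$$

**Counting excess rows.** Call $i\notin S$ *excess* for $(\theta,S)$ if

$$\ell_i+\sum_{j\in S}\ell_j\mathbf 1\{\ell_j\le\ell_i\}>(1+\gamma)n.$$

Let $B$ be the number of excess rows. By (1), at most $N/L$ rows have $\ell_i>L$. An excess row with $L_{2r}<\ell_i\le L_r$ forces $E_r$. Summing over $r=1,2,4,\ldots$ yields

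$$\mathbb EB\le\frac N{L_1}+\sum_r\frac N{L_{2r}}e^{-\gamma r/3}=\frac{4K}\gamma\Big(1+2\sum_rre^{-\gamma r/3}\Big)\le\frac{52K}{\gamma^2}.\tag{4}$$

The last step uses $re^{-\gamma r/3}\le2\int_{r/2}^re^{-\gamma z/3}dz$, which bounds the sum by $6/\gamma$.

**From excess rows to the loss.** For a fold $P$ and $i\in P$, define

$$a_i=\Pi_{P^c\cup\{i\}}\big(i\text{ is excess for }(\theta,P\setminus\{i\})\big),\qquad\bar a=\frac1n\sum_{i\in P}a_i.$$

If $P$ is uniform and $i$ is uniform in $P$, then $S=P\setminus\{i\}$ is uniform and $i$ is uniform in $S^c$. Hence (4) gives

$$\mathbb E\bar a=\frac{\mathbb EB}{m+1}\le\frac{104}{\gamma^2n}.\tag{5}$$

For every $\theta$, the non-excess rows of $P$ have total $\ell$-mass at most $(1+\gamma)n$. To see this, apply the definition to the non-excess row with the largest $\ell_i$. Put $u_i=\mathbb E_{P^c}\ell_i$. By Bayes' rule, $(1-a_i)u_i=\mathbb E_{P^c}[\ell_i\mathbf 1\{i\text{ is not excess}\}]$. Together with (1), this shows

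$$\frac1n\sum_{i\in P}(1-a_i)u_i\le1+\gamma,\qquad\frac1n\sum_{i\in P}a_iu_i\le K.$$

Split $\log u_i=(1-a_i)\log u_i+a_i\log u_i$ and apply Jensen's inequality to each part:

$$X(P)\le(1-\bar a)\log\frac{1+\gamma}{1-\bar a}+\bar a\log\frac K{\bar a}\le\gamma+\bar a\log\frac{eK}{\bar a}.$$

Let $\tau=\log(eK/\gamma)$. The last term increases with $\bar a$. At $\bar a=\gamma/(2\tau)$ it equals $\gamma(\tau+\log2\tau)/(2\tau)<\gamma$. Markov's inequality and (5) thus give $\Pr(X(P)\ge2\gamma)\le208\tau/(\gamma^3n)$. A union bound over the $K$ folds proves the tail bound. □

The bound on the expectation is proved in A.4.

### A.3 Checksums and reuse

**Proof of Theorem 1(b).** For $c\in\mathbb Z_N$, let $\mathcal L_c$ be the family of folds $P\ni1$ with $\sum_{j\in P}j\equiv c\pmod N$. Distinct members cannot share $n-1$ rows, as in the codes of Graham & Sloane (1980).

Put $\varepsilon=N^{-2}$ and define a prior $\Pi^c$ by the following unnormalized weights.

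- The uniform distribution on $[N]$ has weight $N^m$.
- For each $P\in\mathcal L_c$ and $i\in P\setminus\{1\}$, there is an atom of weight $\varepsilon^{-m}$. It gives probability $1-m\varepsilon$ to $i$, zero to $P\setminus\{i\}$, and $\varepsilon$ to each label in $P^c$.

If a fold $Q$ omits row 1, its context excludes all but the uniform atom, so $X(Q)=0$.

If $Q\in\mathcal L_c$, atom $(P,i)$ survives only when $P\setminus\{i\}\subseteq Q$, which forces $P=Q$. The posterior is then uniform on $n$ atoms. It gives $p(1\mid Q^c)=1/(nN)$ and $p(i\mid Q^c)=(1-m\varepsilon+1/N)/n>1/n$ for the other $i\in Q$. Thus $X(Q)>\log K-(\log N)/n=K\lambda$.

It follows that $\mathrm{Leak}_\pi(\Pi^c)>\lambda$ whenever the fold containing row 1 has checksum $c$. Some value of $c$ has probability at least $1/N$. □

**Proof of Theorem 2.** For (a), condition on the proposer's randomness. Its first $t$ candidates lie in a decision tree with fewer than $2^t$ nodes, and the tree does not depend on $\pi$. Apply Theorem 1(a) to each node.

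For (b), let $v^{(s)}$ give probability $e^{-1/(s+1)}/N$ to each label in $[N]$ and the rest to the spare label. Its loss is $\log N+1/(s+1)$. Start from the point mass at $v^{(0)}$.

In round $s\le\lceil\log_2N\rceil$, propose $v^{(s)}$ together with one extra atom for each fold $Q\ni1$ whose checksum has $s$-th bit zero. That atom is uniform on $Q^c$ and has a very large weight. It survives only on the context $Q^c$, where it gives probability zero to all queries.

If the true bit is one, no extra atom survives. The loss is then $\log N+1/(s+1)$, and the candidate is accepted. If the bit is zero, large enough weights push the loss above $\log N+1$, and the candidate is rejected. These rounds reveal the checksum $c$. The proposer then submits $\Pi^c$, whose loss is below $\log N-\lambda\le\log N$. □

### A.4 Leak-free designs

**The general bound.** Given $W$ and $\Pi$, put $\bar p_i=\mathbb E_{P\sim W}\,p(i\mid P^c)$. This is the context-free prediction of the prior $\mathbb E_{P\sim W}\Pi_{P^c}$, so

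$$\frac1N\sum_i\log\bar p_i\le-J_0.\tag{6}$$

Since $\Pr(i\in P)=1/K$, Jensen's inequality gives

$$\mathbb E[\log p(i\mid P^c)\mid i\in P]\le\log(K\bar p_i).\tag{7}$$

Averaging over $i$ proves $\Lambda(W)\le\log K$. A one-element model shows that $\Lambda(W)\ge0$.

**Constructions for Theorems 3 and 4.** Identify the rows with $[n]\times\mathbb Z_K$, and call $G_g=\{g\}\times\mathbb Z_K$ a *group*. Each $u\in\mathbb Z_K^n$ gives a fold $P_u=\{(g,u_g):g\in[n]\}$. For $0\le r\le n-1$, let $W_r$ be uniform over the $u$ with $u_{r+1}=\dots=u_n$. The $K$ shifts $u+c(1,\ldots,1)$ form a partition, so $W_r$ is an average of $K^r$ partitions.

Call group $g$ *free* if $u_g$ is independent of the other coordinates. The first $r$ groups are free, and all groups are free when $r=n-1$.

Fix a free group $G$ and condition on the other coordinates. The context is $A\setminus\{i\}$, where $A\supseteq G$ is fixed and $i$ is uniform in $G$. Write $p_{ij}=p(j\mid A\setminus\{i\})=\mathbb E_A[\theta_j/\theta_i]/\mathbb E_A[1/\theta_i]$. By Cauchy–Schwarz,

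$$\frac{p_{ij}p_{ji}}{p_{ii}p_{jj}}=\mathbb E_A[\theta_j/\theta_i]\,\mathbb E_A[\theta_i/\theta_j]\ge1.$$

Take logarithms and average over $i,j\in G$ and the other coordinates. With $i_G$ denoting the hidden row of $G$, we obtain

$$\mathbb E\log p(i_G\mid P^c)\le\frac1K\sum_{j\in G}\mathbb E\log p(j\mid P^c)\le\frac1K\sum_{j\in G}\log\bar p_j.$$

For a group that is not free, (7) gives the same final bound with an additional $\log K$. Averaging over groups and using (6),

$$\Lambda(W_r)\le(1-r/n)\log K,\qquad\Lambda(W_{n-1})=0.$$

This proves the converse in Theorem 3 and the upper bound in Theorem 4. The average of $W_{n-1}$ over all row permutations is the uniform distribution on folds, which proves $\mathbb E\,\mathrm{Leak}_\pi\le0$ in Theorem 1(a). □

**Necessity in Theorem 3.** Let $\mathcal F$ be the support of $W$. For a set $T$ contained in some member of $\mathcal F$, put

$$\mathcal F_T=\{P\in\mathcal F:T\subseteq P\},\qquad U_T=\bigcup_{P\in\mathcal F_T}(P\setminus T).$$

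Assume that no two-atom prior leaks on a three-class table. We show that, for $t=|T|<n$,

$$|U_T|\ge K(n-t).\tag{8}$$

For $T=\emptyset$ this holds because every row is sometimes hidden. Suppose that $t\ge1$ and $u=|U_T|<K(n-t)$. Then $t+u<N$. Use a constant input, and give label 1 to $T$, label 2 to $U_T$, and label 3 to the remaining rows. In the categorical model, $q$ is given by the empirical label distribution $(t,u,N-t-u)/N$. Take this distribution as one atom and $(0,1-\varepsilon,\varepsilon)$ as the other.

If $P\not\supseteq T$, the context contains label 1 and excludes the second atom, so $X(P)=0$. All folds in $\mathcal F_T$ have the same label counts. They therefore give the second atom the same posterior weight $\alpha$, and the prior can set $\alpha$ anywhere in $(0,1)$. On these folds,

$$X(P)=\frac tn\log(1-\alpha)+\frac{n-t}n\log\Big(1-\alpha+\alpha\frac{(1-\varepsilon)N}u\Big).$$

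The derivative at $\alpha=0$ is $(1-\varepsilon)K(n-t)/u-1$, which is positive for small $\varepsilon$. By (2), a small $\alpha$ gives a leak. This contradiction proves (8).

Finally, double counting gives

$$(n-t)\,|\mathcal F_T|=\sum_{i\in U_T}|\mathcal F_{T\cup\{i\}}|.$$

At $t=n$ we have $|\mathcal F_T|=1$. Downward induction with (8) yields $|\mathcal F_T|\ge K^{n-t}$, so $|\mathcal F|\ge K^n$. Since $R$ partitions contain at most $KR$ folds, $R\ge K^{n-1}$. □

### A.5 The lower bound in Theorem 4

Use the identity table, and let $\mathcal F$ be the set of at most $KR$ folds. Put

$$s=\log(KRN)=nh,\qquad\varepsilon=h/(eK),\qquad a=\log(1/\varepsilon)\ge1.$$

We bound $X(P)$ from below for every $P\in\mathcal F$.

**The prior.** For $Q\in\mathcal F$, call $T\subseteq Q$ *admissible* if $|T|=\lceil n/2\rceil$ and

$$|T\setminus P|\ge|Q\setminus P|/4\quad\text{for all }P\in\mathcal F\text{ with }|Q\setminus P|\ge16s.$$

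A uniform subset of $Q$ has the required size with probability at least $1/(n+1)$. By Hoeffding's inequality, it violates the second condition with probability at most $KRe^{-2s}\le N^{-2}$. So at least a fraction $1/N$ of the subsets are admissible.

Draw $Q$ uniformly from $\mathcal F$, then draw a uniform admissible $T\subseteq Q$. Set

$$\theta_j=\frac{w_j}{n(1+2K\varepsilon)},\qquad w_j=\begin{cases}2,&j\in Q\setminus T,\\2\varepsilon^8,&j\in T,\\2\varepsilon,&j\notin Q.\end{cases}$$

These probabilities sum to less than one, and the spare label receives the remainder.

**Distant folds have little posterior mass.** Fix $P\in\mathcal F$ and write $d=|Q\setminus P|$. The likelihood of the context $P^c$ is a constant times $\varepsilon^{8|T\setminus P|-d}$. This factor is one when $Q=P$. By admissibility, it is at most $\varepsilon^d\le e^{-16s}$ when $d\ge16s$. The posterior probability that $d\ge16s$ is therefore at most $KRe^{-16s}\le1/N$.

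**Nearby folds predict well.** Fix $Q$ with $d<16s$, and let $\mu$ be the posterior law of $T$ given $Q$. Its density with respect to the uniform law on all subsets of $Q$ is at most $N\varepsilon^{-8d}$. Its relative entropy is thus at most $129as$.

Put $z_i=1-2\mu(i\in T)$ for $i\in Q$. Relative entropy with respect to a product measure is superadditive over coordinates. Pinsker's inequality and $|T|=\lceil n/2\rceil$ then give

$$\sum_{i\in Q}z_i^2\le258as,\qquad\sum_{i\in P\cap Q}z_i\ge-1-d.$$

For $i\in P\cap Q$,

$$\log\mathbb E_\mu w_i\ge\log\max(1+z_i,\varepsilon^8)\ge z_i-32az_i^2.$$

The second inequality follows from $\log(1+z)\ge z-z^2$ when $z\ge-\frac12$, and from $-8a\ge-32az^2$ otherwise. Each of the $d$ rows of $P\setminus Q$ has $\log w_i\ge-a$. Hence

$$\sum_{i\in P}\log\mathbb E_\mu w_i\ge-1-d-8256a^2s-ad\ge-8300a^2s.$$

Discard the distant $Q$, and average over the others using concavity of the logarithm:

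$$X(P)\ge\log K-\log(1+2K\varepsilon)+\log(1-1/N)-8300a^2h\ge\log K-8302a^2h.$$

This is the claimed bound, for every fold and hence for every partition. □

### A.6 Proof of Proposition 1

Choose an integer $b\ge2$ with $-\log(1-1/b)<\eta$. Put $\rho=1100b$, $d=\rho n$ and $c=1/(40b)$. The vectors $g_i=y_ix_i$ are independent standard Gaussians.

**The baseline.** Affine halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the VC inequality (Vershynin, 2018, Section 8.3) and bounded differences, their empirical probabilities are uniformly within $C_1\sqrt{d/N}$ of the true ones with probability at least $1-e^{-d}$, for an absolute constant $C_1$.

The function $g\mapsto\sigma(\beta^\top g)$ is a mixture of indicators of such halfspaces and has mean $\frac12$. Choose $K\ge2$ with $C_1\sqrt{\rho/K}\le\eta/2$. Then every $\beta$, and hence every mixture, has average row likelihood at most $(1+\eta)/2$. Jensen's inequality gives $J_0\ge\log2-\eta$.

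**The atoms.** Split each of the $KR$ folds, in index order, into $b$ nearly equal blocks. Fix a fold $P$ and one of its blocks $T$, of size $t\ge n/(2b)$. Let $\beta=\beta_{P,T}$ be the minimum-norm solution of

$$g_i^\top\beta=-1\quad(i\in T),\qquad g_i^\top\beta=n^{-1/2}\quad(i\in P\setminus T).$$

For each other fold $P'$, consider three events.

1. $\|\beta\|\le2\sqrt{2t/d}$. The target vector has squared norm at most $2t$. An $n\times d$ Gaussian matrix has least singular value below $\sqrt d-\sqrt n-z$ with probability at most $e^{-z^2/2}$ (Davidson & Szarek, 2001). Taking $z=\sqrt d/4$, this event fails with probability at most $e^{-d/32}$.
2. $|T\cap P'|\le3t/4$. By Hoeffding's inequality for sampling without replacement, this fails with probability at most $e^{-t/8}$.
3. $\sum_{j\in P'\setminus P}|g_j^\top\beta|\le2n\|\beta\|$. These $g_j$ are independent of $\beta$, so Gaussian concentration bounds the failure probability by $e^{-n/2}$.

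All three hold for every $(P,T,P')$ except with probability $3b(KR)^2e^{-n/(16b)}\to0$. Write $H_S=\sum_{j\in S}\max(0,-g_j^\top\beta)$. Since $512n^2/d<t$,

$$H_{P'}\le3t/4+4n\sqrt{2t/d}<t=H_P.$$

**The prior.** Place an atom at $M\beta_{P,T}$ with unnormalized weight $1/\prod_{j\notin P}\sigma(Mg_j^\top\beta_{P,T})$. Its weight times its likelihood equals one on the context $P^c$. On the context of another fold $P'$, it equals $\exp(-M(H_P-H_{P'})+O(1))$, which tends to zero as $M\to\infty$ with the table fixed.

The posterior for $P$ therefore tends to the uniform law on its own $b$ atoms. For each query, $b-1$ of these atoms give probability tending to one, and the other gives probability tending to zero. Hence $J_\pi\to-\log(1-1/b)<\eta$ on all $R$ partitions. □

## B Related Work

**Checking task-time adaptation.** DrTab (Anonymous, 2026) supplies the cross-fitted objective and the fixed alternate partition studied here. Its analysis concerns a fixed parameter state under context stability. DP Technology (2026) derives the bias of in-table gradient statistics for linear readouts and reports that re-splitting the rows leaves some bias. That work concerns reuse of label noise. Our baseline $J_0$ grants the full in-sample fit and measures what the context adds to it.

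**Bayesian cross-validation.** The closest earlier result is that of Watanabe (2015, Section 7.2): over all priors, leave-one-out loss is minimized by the point mass at the maximum likelihood estimate. Section 4.2 applies the same elementary reasoning to whole folds, and we do not claim it as new. Fong & Holmes (2020) relate exhaustive leave-$p$-out scores to the marginal likelihood. Cooper et al. (2023) compare pointwise and joint fold scores in model selection. We know of no earlier bound on the size of a leak-free design, or on the probability of leakage uniformly over priors.

**Leakage through the context.** Prokhorenkova et al. (2018) and Austin et al. (2024) show that the remaining rows of a fixed table can reveal held-out labels. The rules that exploit this are not constrained to be Bayesian. Our results determine how much of the effect survives that constraint.

**Techniques.** The union bound over transcripts in Theorem 2(a) comes from adaptive data analysis (Dwork et al., 2015; Blum & Hardt, 2015). Conditioning on the union of the context and the queries is the exchangeability device of conformal prediction (Vovk et al., 2005). The checksum families are due to Graham & Sloane (1980), and the count that ends A.4 is a standard double count on set systems.
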